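# Kernel Density Estimation with Kernel Updates: From Condition Numbers to Tight Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation (KDE) asks for the average kernel value between a query and $n$ points in $\mathbb R^d$. Densities down to a floor $\mu$ can be estimated from about $1/\mu$ random samples. Data structures do polynomially better, and some allow the points to change, but they fix the kernel during preprocessing. We determine the cost of changing the kernel. Suppose the bandwidth matrix may be replaced at any time by any matrix of condition number at most $\kappa$. For the Gaussian kernel with polynomial preprocessing, the optimal exponent of $1/\mu$ per operation is exactly $1-1/\kappa$, assuming the Strong Exponential Time Hypothesis. We give matching bounds for general radial kernels. Constantly many directions may also be shrunk arbitrarily, even to zero, without changing the exponent, whereas stretching one direction by a polylogarithmic factor makes random sampling optimal. Our data structure also supports point updates, has worst-case running times, and withstands an adversary who sees its memory. Finally, we prove a trade-off between kernel update time and query time, and show that it is tight on an interval.

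## 1 Introduction

Kernel density estimation is a basic primitive of statistics and machine learning. Given points $x_1,\dots,x_n\in\mathbb R^d$, a nonincreasing profile $f$ and a positive semidefinite inverse bandwidth matrix $A$, the density at $q$ is

$$\rho=\frac1n\sum_{i=1}^n f(\Delta_A(x_i,q)),\qquad \Delta_A(x,q):=(x-q)^\top A(x-q).$$

The Gaussian kernel is $f(r)=e^{-r}$. Random sampling estimates densities above $\mu$ with about $1/\mu$ kernel evaluations. Hashing lowers this to $\mu^{-0.173}$ [CKNS20].

These data structures fix $A$ before they index the data. Yet $A$ is often what changes, since it is tuned or learned during training. Liang, Song, Xu, Yin and Zhuo [LSX+22] name three things that dynamic KDE should handle: changing points, adversarial queries, and updates of the kernel function. Their data structure addresses the first two. For the third, the evident options are to rebuild or to fall back on sampling, and each costs at least $1/\mu$.

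In this paper we show that one can do polynomially better, and we determine the optimal exponent in terms of the spectrum of the new matrix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for $\log_2$. The number of operations is at most $T$. The notation $\widetilde O$ hides factors $\mathrm{poly}(d,\log(nT/\mu))$. Upper bounds count arithmetic operations on reals, and an eigendecomposition is charged $\mathrm{poly}(d)$.

### 1.1 Related Work

**Efficient Kernel Density Estimation.** Hashing-based estimators were introduced in [CS17]. Charikar, Kapralov, Nouri and Siminelakis [CKNS20] split the density into geometric levels and recover each level from a subsample by near neighbor search. Our estimator follows their scheme. Point updates and adaptive queries are treated in [LSX+22], and further kernels are hashed in [GW26]. All of this work assumes a fixed kernel. The hardness results of [BIS17, AG24] exclude strongly sublinear time in $n$ when the density or the error is small enough. They do not determine the exponent of $1/\mu$.

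**Search under Other Metrics.** Indexing with one metric and evaluating with another is studied for nearest neighbors in [XSI24]. Shrinking $k$ directions to zero turns a query point into a $k$-flat. The structures of [AIKN09, MNSS15] handle such queries by combining random projection with low-dimensional range searching, with query exponents at least $k/(k+1)$. We use the same two ingredients, but a tight KDE bound requires an arbitrarily small exponent. Our lower bound starts from the subset query instances of Abboud, Rubinstein and Williams [ARW17], which rest on a protocol of Aaronson and Wigderson [AW09].

### 1.2 Problem Formulation

A *profile* is a continuous nonincreasing $f:[0,\infty)\to[0,1]$ with $f(0)=1$ and limit $0$. We assume unit-time access to $f$ and to *distance levels* $z_j$ with $f(z_j)=2^{-j}$.

**Definition 1.1 (Admissible matrices).** Let $\kappa,\Lambda\ge1$ and $d>2k$. The class $\mathcal A(\kappa,k,\Lambda)$ consists of the symmetric matrices with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ such that

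$$0<\lambda_{k+1}\le\kappa\lambda_{d-k}\qquad\text{and}\qquad\lambda_1\le\Lambda\lambda_{k+1}.$$

So $\kappa$ bounds the condition number after $k$ eigenvalues are removed at each end. The $k$ smallest eigenvalues, the eigenvectors and the overall scale are unrestricted.

**Definition 1.2 (Dynamic KDE with kernel updates).** Given $f$ and $\epsilon,\mu\in(0,1/2)$, support the following operations.

- **Initialize**$(x_1,\dots,x_n)$. Store the points and set $A=I$.
- **Update**$(i,x)$. Replace $x_i$ by $x$.
- **UpdateKernel**$(A')$. Replace $A$ by any $A'\in\mathcal A(\kappa,k,\Lambda)$.
- **Query**$(q)$. Output $\widetilde\rho$ with $|\widetilde\rho-\rho|\le\epsilon(\rho+\mu)$.

**Definition 1.3 (Kernel cost).**

$$\mathrm{cost}_\mu(f,\kappa):=\sup_{r\ge0}\frac{f(r)+\mu}{f(\kappa r)+\mu}.$$

### 1.3 Our Result

**Theorem 1.4 (Main result).** Fix $k\ge0$, $\Lambda\ge1$ and $\eta\in(0,1)$. There is a constant $C=C(k,\Lambda,\eta)$ such that, for every $f$, every $\kappa$ and every $s\in[2,1/\mu]$, Definition 1.2 has a data structure with these worst-case bounds.

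- **Initialize** takes time and space $\widetilde O(ns^C)$.
- **Update** takes time $\widetilde O(s^C)$.
- **UpdateKernel** takes time $\mathrm{poly}(d)$.
- **Query** takes time
$$\widetilde O\Big(\epsilon^{-2}s^{\eta}\Big(\mathrm{cost}_\mu(f,(1+\eta)\kappa)+\frac1{\mu s}\Big)\Big).$$

With probability $0.99$ all answers are correct, even if each operation is chosen by an adversary who sees the memory and all past coins.

For the Gaussian kernel, taking $s\approx\mu^{-1/\kappa}$ gives point update time $\widetilde O(\mu^{-C/\kappa})$ and query time $\widetilde O(\epsilon^{-2}\mu^{-1+(1-2\eta)/\kappa})$. Since $C$ does not depend on $\kappa$, the overhead in space and update time is a small power of $1/\mu$ when $\kappa$ is large.

The lower bound applies to much weaker data structures. A *$(u,v)$-structure* has $\epsilon=1/10$, no point updates, and initialization time $\mathrm{poly}(n,d,1/\mu)$. It answers each query of a sequence fixed in advance correctly with probability $2/3$. Its UpdateKernel takes time $\widetilde O(\mu^{-u})$ and its Query takes time $\widetilde O(\mu^{-v})$, for constants $u,v\ge0$.

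**Theorem 1.5 (Lower bound).** Assume the Orthogonal Vectors conjecture, which follows from the Strong Exponential Time Hypothesis. Fix $\kappa>1$, $k$ and $\Lambda$. Every $(u,v)$-structure satisfies the following, even if it accepts only diagonal matrices.

1. If $\mathrm{cost}_\mu(f,\kappa')\ge\mu^{-\beta}$ for some $\kappa'\in(1,\kappa)$ and all small $\mu$, then $\max\{u,v\}\ge\beta$.
2. For the Gaussian kernel, $v\ge\min\{1-1/\kappa,\ (\kappa-1)(1-u)\}$.

Moreover, a Gaussian $(u,v)$-structure for either $\mathcal A(1,\lceil\log\log\frac1\mu\rceil,1)$ or $\mathcal A(1,1,\log^4\frac1\mu)$ has $\max\{u,v\}\ge1$.

**Corollary 1.6 (Exact exponents).** Assume the same conjecture, and fix $\kappa>1$, $k$ and $\Lambda$. Suppose $e(t):=\lim_{\mu\to0}\log\mathrm{cost}_\mu(f,t)/\log(1/\mu)$ exists for $t$ near $\kappa$ and is continuous at $\kappa$. Then the infimum of $\max\{u,v\}$ over all $(u,v)$-structures is $e(\kappa)$. It equals $1-1/\kappa$ for the Gaussian kernel, and $1-1/\sqrt\kappa$ for the exponential kernel $f(r)=e^{-\sqrt r}$.

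Part 2 of Theorem 1.5 says that any query exponent $v<1-1/\kappa$ forces $u\ge1-v/(\kappa-1)$. In particular, query time $\mu^{-o(1)}$ requires essentially $1/\mu$ time per kernel update, even for $\kappa=1.01$. This line is attained on an interval.

**Theorem 1.7 (The trade-off is attained).** For the Gaussian kernel and fixed $\kappa>1$, $k$, $\Lambda$, there is $v_0<1-1/\kappa$ with the following property. For all $v\in[v_0,1-1/\kappa]$ and $\delta>0$, there is a $(1-\frac{v}{\kappa-1}+\delta,\ v+\delta)$-structure. If $\kappa>4$, one may take $v_0=3/4$.

The same exponents govern mixtures whose components have different bandwidths.

**Corollary 1.8 (One matrix per point).** Suppose each $x_i$ carries its own $A_i\in\mathcal A(\kappa,k,\Lambda)$, the density is $\frac1n\sum_if(\Delta_{A_i}(x_i,q))$, and there are no kernel updates. Then Theorem 1.4 still holds, and part 1 of Theorem 1.5 holds with the conclusion $v\ge\beta$.

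### 1.4 Technical Overview

**Proxy Metric.** An admissible matrix is within a factor $\kappa$ of a scalar matrix modified in $2k$ directions. We search with this proxy and evaluate the true kernel on what we find. The kernel cost counts the extra points that this retrieves.

**Projection and Cuttings.** Along a shrunk direction, points that are close in the proxy can be arbitrarily far apart. This rules out a bounded grid of precomputed answers. However, a random projection to constant dimension still preserves the proxy distance with probability close to $1$. We build a tree that draws a fresh projection at every node and applies a cutting there.

**Dynamic Update.** A stored random sample is not safe, because the adversary can edit exactly the sampled points. We instead index $n$ small overlapping blocks that form an expander. A freshly chosen block behaves like a random sample for every dataset, and a point update rebuilds only $s$ blocks.

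**Hardness.** A diagonal matrix with entries $1$ and $\kappa$ encodes a set. Under it, the squared length of an indicator vector is $\kappa$ times larger when the vector avoids the set than when it lies inside. Telling these two cases apart is hard. Placing many such instances far from one another gives the trade-off.

**Roadmap.** Section 2 lists the results we cite, and Section 3 states three technical claims. Section 4 describes the data structure, and Section 5 treats the adversary. Section 6 gives the reduction, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminary

We begin with the geometric tools.

**Lemma 2.1 (Subspace embedding [Ver18]).** Let $E\subseteq\mathbb R^d$ be a subspace. Let $G\in\mathbb R^{d_0\times d}$ have independent uniform entries $\pm d_0^{-1/2}$. For a suitable $d_0=O(\xi^{-2}(\dim E+\log(1/\gamma)))$, with probability at least $1-\gamma$,
$$|\langle Gw,Gw'\rangle-\langle w,w'\rangle|\le\xi\|w\|\|w'\|\quad\text{for all }w,w'\in E.$$

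A hyperplane *crosses* a set if it meets the set without containing it.

**Lemma 2.2 (Cuttings [Mat91, Cha93]).** Fix $D$ and $b$. For any multiset $H$ of hyperplanes in $\mathbb R^D$, one can compute in deterministic polynomial time a cover of $\mathbb R^D$ by $O(1)$ relatively open, possibly unbounded simplices, each crossed by at most $|H|/b$ members of $H$.

**Lemma 2.3 (Semialgebraic sets [BPR06]).** A fixed first-order formula over the reals is equivalent to a Boolean combination of sign conditions on finitely many polynomials. Any $N$ polynomials of constant degree in $m$ variables realize at most $O(N)^m$ sign patterns.

**Lemma 2.4 (Nets [HW87, BEHW89]).** Consider a set system of VC dimension $\nu$ on a finite probability space, and let $p\le1/2$. With probability $1-\zeta$, a sample of $O(p^{-1}(\nu\log(1/p)+\log(1/\zeta)))$ independent elements meets every set of measure at least $p$.

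The next lemma is needed only for Theorem 1.7.

**Lemma 2.5 ([Chr17]).** Fix $\chi>1$ and $r>0$. One can preprocess $m$ points in time $dm^{1+o(1)}$ to answer the following query in time $dm^{\tau+o(1)}$, where $\tau=4\chi/(\chi+1)^2$. If some point is within squared Euclidean distance $r$ of the query, return one within squared distance $\chi r$, with constant probability.

We now state the hardness assumption. It is made for the machine on which the data structure runs. For the Gaussian kernel and rational $\kappa$, our reductions use only rationals of logarithmic length.

**Conjecture 2.6 (Orthogonal Vectors, OV).** For every $\delta>0$ there is $c$ such that no randomized $O(N^{2-\delta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair.

The randomized Strong Exponential Time Hypothesis implies this conjecture [Wil05].

**Lemma 2.7 ([Che18]).** Under Conjecture 2.6, the same problem for integer vectors with $O(\log N)$-bit entries needs time $N^{2-o(1)}$ in some dimension $2^{O(\log^*N)}$.

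## 3 Technical Claims

From now on $k,\Lambda,\eta$ are constants, and $s$ is rounded down to a power of two.

**Definition 3.1 (Proxies and requests).** A *proxy* is a tuple $P=(\sigma,U,V,\theta)$ with $\sigma>0$, $U,V\in\mathbb R^{d\times k}$, $\|V\|^2\le\Lambda$ and $\theta\in[0,\infty)^k$. Define

$$\Phi_P(y):=\sigma\min_{t\in\mathbb R^k}\Big(\|y-Ut\|^2+\|V^\top(y-Ut)\|^2+\sum_i\theta_it_i^2\Big).$$

A *request* is a triple $Q=(q,P,r)$ with $r>0$. A point $x$ is *near* if $\Phi_P(x-q)\le r$, and *far* if $\Phi_P(x-q)>(1+\eta)r$.

**Lemma 3.2 (Proxy of a matrix).** From $A\in\mathcal A(\kappa,k,\Lambda)$ one can compute in time $\mathrm{poly}(d)$ a proxy $P$ with $\Phi_P(y)\le y^\top Ay\le\kappa\Phi_P(y)$ for all $y$.

Next, we reduce the distinction between near and far to point location in constant dimension.

**Lemma 3.3 (A constant-dimensional test).** For each constant $\gamma>0$ there are constants $d_0,D,c_0$ such that each $G\in\mathbb R^{d_0\times d}$ defines a test on pairs $(x,Q)$ with two properties.

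1. For fixed $(x,Q)$ and $G$ as in Lemma 2.1, a near point passes and a far point fails, each with probability at least $1-\gamma$.
2. The outcome is determined by the signs of $c_0$ affine functions on $\mathbb R^D$ at a point $b_G(Q)$. The functions depend only on $x$ and $G$. The coordinates of $b_G(Q)$ are constant-degree polynomials in $Q$. Both are computable in time $O(d)$.

Finally, we need a sampler that works for all weights at once. It is the expander sampler of [GW97], applied to a random Cayley graph [AR94]. We index the points by $\mathbb Z_n$.

**Lemma 3.4 (Blocks).** Draw $a_1,\dots,a_s\in\mathbb Z_n$ independently and uniformly. For some $1\le\Gamma=O(\log(n/\mu))$, the following holds with probability $0.999$. For every $w:\mathbb Z_n\to\mathbb R$, every power of two $s'\le s$, and uniform $i\in\mathbb Z_n$, the average $\frac1{s'}\sum_{l\le s'}w(i+a_l)$ has mean $\mathbb E[w]$ and variance at most $\Gamma\,\mathbb E[w^2]/s'$.

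We call the shifts *good* when this holds.

## 4 Our Data Structures

The data structure keeps one *reporter* for each block of $s$ points. We describe reporters first and then the three parts built on them.

### 4.1 Reporting Data Structure

Fix a small constant $\gamma=\gamma(\eta)<1/4$, and put $h=\lceil\log(2s)/\log\frac1{4\gamma}\rceil$.

**Build.** The root of a *tree* holds a list $Y$ of at most $s$ points. A node holding a nonempty list $Z$ stores a uniformly random *representative* from $Z$. If its depth is less than $h$, it draws a fresh $G$ and applies Lemma 2.2, with $b=c_0/\gamma$, to the zero sets of the nonconstant affine functions of the points in $Z$. Each cell gets one child, which holds:

- the points that own a hyperplane crossing the cell, of which there are at most $\gamma|Z|$;
- the other points that pass the test on the cell, where their outcome is constant.

**Search.** Given $Q$, descend from the root, each time to the first cell containing $b_G(Q)$. Return the first representative on the path that is not far, if there is one.

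**Lemma 4.1 (One tree, one request).** A tree is built in time $\widetilde O(s^{O(1)})$ and searched in time $\widetilde O(1)$. For any fixed request with a near point in $Y$, Search returns a point with probability $\Omega(s^{-\eta})$.

A reporter for a list of $s$ points stores $L=\widetilde O(s^\eta)$ independent trees for each dyadic interval of the list. Lemma 5.1 fixes $L$.

**Report.** Given $Q$ and a dyadic interval, search all of its trees. If none returns a point, stop. Otherwise, output the entry if the interval is a singleton, and recurse on both halves if it is not.

A reporter is *complete* if, for every dyadic interval and every request with a near point in it, some tree of that interval returns a point.

**Lemma 4.2 (Reporting).** Report takes time $\widetilde O(s^\eta(1+F))$, where $F$ is the number of entries in the interval that are not far. If the reporter is complete, Report outputs every near entry.

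### 4.2 Initialize Part of Data Structure

Initialize draws the shifts $a_1,\dots,a_s$. For each $i\in\mathbb Z_n$, it builds a reporter on the block $B_i=(x_{i+a_1},\dots,x_{i+a_s})$. None of this depends on the kernel.

### 4.3 Update Part of Data Structure

Update$(i,x)$ overwrites $x_i$ and rebuilds the reporters of $B_{i-a_1},\dots,B_{i-a_s}$ with fresh coins. UpdateKernel stores the new matrix and its proxy $P$ from Lemma 3.2.

**Lemma 4.3 (Initialize and update parts of Theorem 1.4).** Initialize takes time and space $\widetilde O(ns^C)$. Update takes time $\widetilde O(s^C)$, and UpdateKernel takes time $\mathrm{poly}(d)$.

### 4.4 Query Part of Data Structure

Write $K_i=f(\Delta_A(x_i,q))$ and $\widehat\kappa=(1+\eta)\kappa$. For a guess $\nu=2^{-J}$ of the density, split $K_i$ into layers

$$w_j(i)=\min\{K_i,2^{1-j}\}-\min\{K_i,2^{-j}\}\quad(j\in[J]),\qquad w_*(i)=\min\{K_i,\nu\}.$$

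The layers sum to $K_i$. Put $M=\lceil18\Gamma/\epsilon^2\rceil$.

**Algorithm 1: Estimate$(q,J)$.**

1. For each $j\in[J]$, let $s_j=\min\{s,2^{J-j}\}$ and draw $M2^{J-j}/s_j$ uniformly random blocks.
2. On the first $s_j$ entries of each such block, run Report with the request $(q,P,z_j)$. Evaluate $w_j$ on the reported entries and count the others as $0$.
3. Let $R_j$ be the average of these $M2^{J-j}$ values.
4. Let $R_*$ be the average of $w_*$ over $M$ uniformly random indices. Return $R_*+\sum_jR_j$.

**Lemma 4.4 (One estimate).** Suppose the shifts are good, all reporters are complete, and $\rho\le4\nu$. Then Estimate has error at most $\frac\epsilon3(\rho+\nu)$ with probability at least $7/8$. Its expected time on layer $j$ is

$$\widetilde O\Big(\epsilon^{-2}s^\eta\Big(1+\frac1{\nu s}+\frac{2^{-j}}{f(\widehat\kappa z_j)+\nu}\Big)\Big).\tag{1}$$

**Algorithm 2: Query$(q)$.** For $J=0,1,\dots,\lceil\log(1/\mu)\rceil$:

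1. Run $O(\log(T/\mu))$ independent copies of Estimate$(q,J)$. Abort a copy, with output $0$, once it uses $8$ times the total expected time allowed by Lemma 4.4.
2. Return the median if it is at least $2^{-J}$ or if this is the last round.

**Lemma 4.5 (Query part of Theorem 1.4).** Query always meets the time bound of Theorem 1.4. If the shifts are good and all reporters are complete, it is correct with probability at least $1-1/(1000T)$.

## 5 Robustness to Adversary

Two steps remain. We pass from one request to all requests, and then to adaptive sequences of operations.

**From a fixed request to all requests.** The argument of [LSX+22] places a net on the unit ball of queries. Our requests are unbounded and may be degenerate, so we apply Lemma 2.4 to the set of trees instead.

**Lemma 5.1.** For a suitable $L=O(s^\eta(d\log^2(ds)+\log(s/\zeta)))$, a reporter built on any fixed list is complete with probability at least $1-\zeta$.

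We take $\zeta=1/(1000(n+Ts))$.

**From all requests to all sequences.** Goodness is a statement about all weights, and completeness is a statement about all requests. Neither is harmed when the adversary learns the coins.

**Lemma 5.2.** Against the adversary of Theorem 1.4, all answers are correct with probability at least $0.99$.

Lemmas 4.3, 4.5 and 5.2 together prove Theorem 1.4.

## 6 Lower Bound

The first lemma is the construction of [AW09, ARW17]. We include its proof because we need this exact form.

**Lemma 6.1 (Gap sets).** Fix $c$ and $\gamma\in(0,1)$. There are a universe $\Omega$ and a set $\Psi$, both of size $N^{o(1)}$, and an integer $p$, with the following property. For $a,b\in\{0,1\}^{c\log N}$ and $\psi\in\Psi$, one can compute in time $N^{o(1)}$ sets $S_a,W_{b,\psi}\subseteq\Omega$ with $|S_a|=p$ such that:

- if $a\perp b$, then $S_a\subseteq W_{b,\psi}$ for some $\psi$;
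- otherwise, $|S_a\cap W_{b,\psi}|\le\gamma p$ for all $\psi$.

**Lemma 6.2 (Reduction).** Fix $1<\kappa'<\kappa$ and $\delta>0$. For each small $\mu$, let $r>0$ be computable in time $\mathrm{poly}(1/\mu)$, and put

$$g=\lfloor f(\kappa'r)/\mu\rfloor+1,\qquad m=\lfloor f(r)/(10g\mu)\rfloor.$$

Suppose a $(u,v)$-structure for the diagonal admissible matrices satisfies $\mu^{-u}+g\mu^{-v}=O(gm\mu^\delta)$. Then Conjecture 2.6 is false.

Parts 1 and 2 of Theorem 1.5 follow from two choices of $r$.

## 7 Conclusion

For a fixed kernel, the best query exponent depends on the space available. Once the kernel may change, there is a barrier that no polynomial amount of preprocessing removes, assuming the Orthogonal Vectors conjecture. For the Gaussian kernel it lies at $1-1/\kappa$, and a dynamic, adversarially robust data structure reaches it.

Our results have limits. The constant $C$ is very large, so we do not improve the near-linear-space bounds for a fixed kernel. We also do not know the optimal kernel update time for query exponents below $v_0$.

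# Appendix

**Roadmap.** Appendices A to D prove the lemmas of Sections 3 to 6 and Theorem 1.5. Appendix E proves the two corollaries and Theorem 1.7.

## A Technical Claims

**Proof of Lemma 3.2.** Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $A$, and put $\sigma=\lambda_{d-k}>0$. Define

$$\lambda_i'=\begin{cases}\max\{\sigma,\lambda_i/\kappa\}&i\le k,\\ \sigma&k<i\le d-k,\\ \lambda_i&i>d-k.\end{cases}$$

Definition 1.1 gives $\lambda_i'\le\lambda_i\le\kappa\lambda_i'$ and $\lambda_i'\le\Lambda\sigma$ for all $i$.

Let $V$ have the columns $\sqrt{\lambda_i'/\sigma-1}\,e_i$ for $i\le k$. For each $i>d-k$, give $U$ the column $\sqrt{1-\lambda_i/\sigma}\,e_i$, and set the corresponding entry of $\theta$ to $\lambda_i/\sigma$. Then $\|V\|^2\le\Lambda$ and $V^\top U=0$, so the minimization in $\Phi_P$ separates over the last $k$ eigenvectors. For $\theta\in[0,1]$ and scalar $y$,

$$\min_t\big((y-\sqrt{1-\theta}\,t)^2+\theta t^2\big)=\theta y^2.$$

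Hence $\Phi_P(y)=\sum_i\lambda_i'\langle y,e_i\rangle^2$, and the claim follows. ∎

**Proof of Lemma 3.3.** Let $GP=(\sigma,GU,GV,\theta)$. The formula for $\Phi$ makes sense in $\mathbb R^{d_0}$, and we say that $x$ passes if

$$\Phi_{GP}(Gx-Gq)\le(1+\eta/4)r.$$

*Part 1.* Apply Lemma 2.1 with $\xi=\eta/(16\Lambda)$ to the span $E$ of $x-q$ and the columns of $U$ and $V$. Its dimension is at most $2k+1$, so $d_0$ is a constant. On the event of that lemma, every $w\in E$ satisfies

$$\|(GV)^\top Gw-V^\top w\|=\max_{\|t\|\le1}|\langle GVt,Gw\rangle-\langle Vt,w\rangle|\le\xi\sqrt\Lambda\,\|w\|.$$

Since $\|V^\top w\|\le\sqrt\Lambda\|w\|$, projection changes $\|w\|^2+\|V^\top w\|^2$ by at most $(\xi+3\xi\Lambda)\|w\|^2\le\frac\eta4\|w\|^2$.

Take $w=x-q-Ut$. For every $t$, the objective in $\Phi$ changes by a factor in $[1-\eta/4,1+\eta/4]$, and so does its minimum. Near points therefore pass. Far points fail because $(1-\eta/4)(1+\eta)\ge1+\eta/2$.

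*Part 2.* Passing is a fixed existential formula in $Gx$ and $(Gq,GP,r)$, which together have constantly many coordinates. By Lemma 2.3, it depends only on the signs of $c_0=O(1)$ fixed polynomials in these coordinates. Let $b_G(Q)$ list all monomials in $(Gq,GP,r)$ up to their maximum degree. For fixed $Gx$, each polynomial is an affine function of $b_G(Q)$. ∎

**Proof of Lemma 3.4.** The averaging operator is a convolution on $\mathbb Z_n$. Its eigenvalue on the character $t$ is $\frac1{s'}\sum_{l\le s'}e^{2\pi\mathrm ita_l/n}$. For $t\ne0$, this is an average of independent mean-zero variables of modulus $1$. By Hoeffding's inequality on the real and imaginary parts, its squared modulus exceeds $\Gamma/s'$ with probability at most $4e^{-\Gamma/4}$. Take a union bound over $t$ and $s'$. The mean is $\mathbb E[w]$ because each $i+a_l$ is uniform, and Parseval's identity gives the variance bound. ∎

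## B Our Data Structures

**Proof of Lemma 4.1.** The tree has constant degree and depth $O(\log s)$, so it has $s^{O(1)}$ nodes. Each is built in time $\mathrm{poly}(d,s)$. Searching a node takes time $O(d)$, including the test of its representative.

Fix a request and a near point $x$. Let $Z_0,\dots,Z_h$ be the lists on the full search path, padded with empty lists if the path ends early. A point of $Z_i$ that passes the test belongs to $Z_{i+1}$, whether or not it owns a crossing hyperplane. Every node uses a fresh projection, so

$$\Pr[x\in Z_h]\ge(1-\gamma)^h.$$

Call a nonempty list *rich* if at least a $\gamma$ fraction of its points are not far. Suppose $Z_i$ is not rich. Then $Z_{i+1}$ contains at most $\gamma|Z_i|$ points with a crossing hyperplane, at most $\gamma|Z_i|$ points that are not far, and in expectation at most $\gamma|Z_i|$ far points that pass. Thus $\mathbb E[|Z_{i+1}|\mid Z_0,\dots,Z_i]\le3\gamma|Z_i|$.

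Let $\mathcal E$ be the event that none of $Z_0,\dots,Z_{h-1}$ is rich. By induction, $\mathbb E[|Z_h|\mathbf 1_{\mathcal E}]\le(3\gamma)^hs$. Therefore

$$\Pr[\neg\mathcal E]\ge\Pr[x\in Z_h]-\Pr[\mathcal E,\ Z_h\ne\emptyset]\ge(1-\gamma)^h-(3\gamma)^hs\ge\tfrac12(1-\gamma)^h.$$

The last step uses $(1-\gamma)/(3\gamma)\ge1/(4\gamma)$ and the choice of $h$.

The representatives do not affect the path. So the representative of the first rich list is not far with probability at least $\gamma$, and Search succeeds with probability at least $\frac\gamma2(1-\gamma)^h$. This is $\Omega(s^{-\eta})$ once $\gamma$ is small enough that $\log\frac1{1-\gamma}\le\eta\log\frac1{4\gamma}$. ∎

**Proof of Lemma 4.2.** Search returns only points that are not far. So the recursion continues only at intervals containing such a point, and there are at most $F(1+\log s)$ of them. Each visited interval costs $\widetilde O(L)$. In a complete reporter, the recursion continues at every interval that contains a near entry, so that entry is output. ∎

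**Proof of Lemma 4.3.** A reporter has fewer than $2sL$ trees, so it is built in time $\widetilde O(s^{O(1)})$ by Lemma 4.1. Initialize builds $n$ reporters, and Update builds at most $s$. The exponent depends only on $k$, $\Lambda$ and $\eta$. The bound for UpdateKernel is Lemma 3.2. ∎

**Proof of Lemma 4.4.** *Error.* If $w_j(i)>0$, then $K_i>2^{-j}$. This gives $\Phi_P(x_i-q)\le\Delta_A(x_i,q)\le z_j$, so $x_i$ is near and is reported. Hence step 2 computes each block average of $w_j$ exactly.

Since $0\le w_j\le2^{-j}$, Lemma 3.4 gives $\mathbb E[R_j]=\mathbb E[w_j]$ and

$$\mathrm{Var}[R_j]\le\frac{s_j}{M2^{J-j}}\cdot\frac{\Gamma\,2^{-j}\,\mathbb E[w_j]}{s_j}=\frac{\Gamma\nu\,\mathbb E[w_j]}M.$$

Likewise $R_*$ is unbiased, with variance at most $\nu\,\mathbb E[w_*]/M$. The layers use independent coins. So the output has mean $\rho$ and variance at most $\Gamma\nu\rho/M\le\Gamma(\rho+\nu)^2/(4M)$. Chebyshev's inequality bounds the failure probability by $9\Gamma/(4M\epsilon^2)\le1/8$.

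*Time.* Let $\phi_j$ be the fraction of all points that are not far for the request $(q,P,z_j)$. Each such point has $\Delta_A\le\widehat\kappa z_j$ by Lemma 3.2, and so has kernel value at least $f(\widehat\kappa z_j)$. Thus $\phi_jf(\widehat\kappa z_j)\le\rho\le4\nu$. Adding $\phi_j\nu\le\nu$ gives

$$\phi_j\le\frac{5\nu}{f(\widehat\kappa z_j)+\nu}.$$

The first $s_j$ entries of a random block contain $s_j\phi_j$ such points in expectation. By Lemma 4.2, layer $j$ has expected time

$$\widetilde O\Big(s^\eta\,\frac{M2^{J-j}}{s_j}\,(1+s_j\phi_j)\Big).$$

We have $2^{J-j}/s_j\le1+1/(\nu s)$ and $2^{J-j}=2^{-j}/\nu$, which proves (1). Step 4 takes time $\widetilde O(\epsilon^{-2})$. ∎

**Proof of Lemma 4.5.** Every guess satisfies $\nu>\mu/2$, and $2^{-j}=f(z_j)$. So the last term of (1) is at most $2\,\mathrm{cost}_\mu(f,\widehat\kappa)$. The abort rule then gives the time bound.

Consider a round with $\rho\le4\nu$. Each copy finishes and is accurate with probability at least $3/4$, by Lemma 4.4 and Markov's inequality. By a Chernoff bound and a union bound, with probability $1-1/(1000T)$ the median has error at most $\frac\epsilon3(\rho+\nu)$ in every such round. Assume this event.

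The first round has $\rho\le1=\nu$. If a round with $\rho\le4\nu$ does not return, then $\rho-\frac\epsilon3(\rho+\nu)<\nu$. This gives $\rho\le2\nu$, so the next round also satisfies the hypothesis.

If a round returns a median of at least $\nu$, then $\nu\le\rho+\frac\epsilon3(\rho+\nu)$. This gives $\nu\le2\rho$, so the error is at most $\epsilon\rho$. In the last round $\nu\le\mu$, so the error is at most $\epsilon(\rho+\mu)$. ∎

## C Adversary

**Proof of Lemma 5.1.** Fix a dyadic interval $Y$, and consider the finite probability space of trees on $Y$. To each request $Q$ with a near point in $Y$, associate the set of trees that return a point on $Q$. By Lemma 4.1, each of these sets has measure $\Omega(s^{-\eta})$.

We bound the VC dimension. A request has $O(d)$ real coordinates, and the outcome of a tree on $Q$ depends on two things.

- *The search path.* It is determined by the signs of the affine functions that define the cells, evaluated at the points $b_G(Q)$. These are $s^{O(1)}$ constant-degree polynomials in $Q$.
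- *Which points of $Y$ are far.* Whether $x$ is far is a fixed first-order formula in $\sigma,\theta,r$ and the Gram matrix of $x-q$ and the columns of $U$ and $V$. By Lemma 2.3, it is determined by $O(1)$ constant-degree polynomials in $Q$.

By Lemma 2.3 again, any $t$ trees show at most $(ts)^{O(d)}$ patterns of success. A shattered set therefore has size $O(d\log(ds))$. Apply Lemma 2.4 with failure probability $\zeta/(2s)$, and take a union bound over the intervals. ∎

**Proof of Lemma 5.2.** The shifts are good with probability $0.999$, and this event does not involve the data.

At most $n+Ts$ reporters are built. The list of each is fixed before its coins are drawn. So, conditioned on the entire past, it is complete with probability at least $1-\zeta$. It stays complete until its list changes, and then it is rebuilt. Thus all reporters are complete with probability at least $0.999$.

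Each query draws its coins after the points, the matrix and $q$ are fixed, so Lemma 4.5 applies conditioned on the past. The three kinds of failure have total probability at most $0.003$. ∎

## D Lower Bound

**Proof of Lemma 6.1.** Let $h=\lceil\sqrt{c\log N}\rceil$, and pad the vectors with zeros to $h\times h$ arrays. Choose a prime $p\in[2h/\gamma,4h/\gamma]$. Let $a_i,b_i\in\mathbb F_p[y]$ be the polynomials of degree less than $h$ that interpolate row $i$ of $a$ and of $b$ on $[h]$. Let $\Psi$ be the set of polynomials of degree at most $2h-2$ that vanish on $[h]$. Since $p>h$, we have $a\perp b$ if and only if $\sum_ia_ib_i\in\Psi$.

Put $\Omega=\mathbb F_p\times\mathbb F_p^h$ and

$$S_a=\{(y,a_1(y),\dots,a_h(y)):y\in\mathbb F_p\},\qquad W_{b,\psi}=\Big\{(y,w):\sum_iw_ib_i(y)=\psi(y)\Big\}.$$

Then $|S_a\cap W_{b,\psi}|$ is the number of points at which $\sum_ia_ib_i$ and $\psi$ agree. This is $p$ if the two polynomials are equal, and at most $2h-2\le\gamma p$ otherwise. Finally, $|\Psi|\le|\Omega|=p^{h+1}=N^{o(1)}$. ∎

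**Proof of Lemma 6.2.** Take an OV instance of dimension $c\log N$, and apply Lemma 6.1 with $\gamma=(\kappa-\kappa')/(\kappa-1)$. Set $\mu=N^{-\alpha}$ and $n=gm\le1/\mu$. The hypothesis forces $m\ge1$ for small $\mu$. Choose the constant $\alpha\in(0,1)$ so small that computing $r$ and running Initialize take time $N^{1/2+o(1)}$ in dimension $N^{o(1)}$. This choice does not depend on $c$.

*Points.* Split the first list into groups of $n$ vectors, padding with duplicates. Split each group into $g$ clusters of $m$ vectors. Choose an integer $R$ with $f(rR^2/p)\le\mu$. A vector $a$ in cluster $l$ becomes the point $(\mathbf 1_{S_a},lR)\in\mathbb R^\Omega\times\mathbb R$. Initialize one data structure for each group.

*Operations.* For each $b$ in the second list and each $\psi\in\Psi$, update the kernel to $r/p$ times a diagonal matrix. Its entries are $1$ on $W_{b,\psi}$ and on the last coordinate, and $\kappa$ elsewhere. Then query $q_l=(0,lR)$ for every $l\in[g]$. To make these matrices admissible for the given $k$ and $\Lambda$, append $k+1$ coordinates of weight $\kappa$ on which all points vanish.

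*Gap.* Points outside cluster $l$ have kernel value at most $\mu$ at $q_l$. A point inside it has

$$\Delta_A=r\Big(\kappa-(\kappa-1)\frac{|S_a\cap W_{b,\psi}|}p\Big).$$

If the cluster has no vector orthogonal to $b$, then this is at least $\kappa'r$ for all of its points and all $\psi$. In that case

$$\rho\le f(\kappa'r)/g+\mu\le2\mu.$$

If it has such a vector, then some $\psi$ gives $\Delta_A=r$ for that vector, and

$$\rho\ge f(r)/n\ge10\mu.$$

With $\epsilon=1/10$, the answers in the two cases are at most $2.3\mu$ and at least $8.9\mu$. The operations are fixed in advance, so medians over $O(\log N)$ independent copies make all answers correct with high probability. This decides the instance.

*Time.* The total time is

$$N^{o(1)}\Big\lceil\frac Nn\Big\rceil\Big(N^{1/2}+N(\mu^{-u}+g\mu^{-v})\Big)\le N^{3/2+o(1)}+N^{2-\alpha\delta+o(1)}.$$

The saving does not depend on $c$, which contradicts Conjecture 2.6. ∎

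**Proof of Theorem 1.5.** *Part 1.* Suppose $\max\{u,v\}<\beta$. Let $r$ be the level $z_j$ that maximizes $2^{-j}/(f(\kappa'z_j)+\mu)$ over $1\le j\le\lceil\log(1/\mu)\rceil$. We compare this maximum with the kernel cost.

If $f(r')\le\mu$, the ratio in Definition 1.3 at $r'$ is at most $2$. Otherwise, take the $j$ in our range with $2^{-j}<f(r')\le2^{1-j}$. Then $r'\le z_j$, so the ratio is at most $4\cdot2^{-j}/(f(\kappa'z_j)+\mu)$. Hence for small $\mu$ the maximum is at least $\mu^{-\beta}/4$.

Since $g\mu\le f(\kappa'r)+\mu$, we get $m=\Omega(\mu^{-\beta})$. Lemma 6.2 applies with $\delta=\beta-\max\{u,v\}$.

*Part 2.* Suppose $v<(\kappa-1)\min\{1/\kappa,1-u\}$. Choose $0<x<\min\{1/\kappa,1-u\}$ and $\kappa'\in(1,\kappa)$ with $v<(\kappa'-1)x$. Take $r=\lceil x\ln(1/\mu)\rceil$. Then

$$g=\Theta(\mu^{-(1-\kappa'x)}),\qquad m=\Theta(\mu^{-(\kappa'-1)x}),\qquad gm=\Theta(\mu^{-(1-x)}).$$

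Lemma 6.2 applies with $\delta=\min\{1-x-u,\ (\kappa'-1)x-v\}$.

*The last two classes.* Choose $\mu=N^{-\alpha}$ as before. Use groups of $n=\lfloor1/(30\mu)\rfloor$ vectors $a$ as the data points, and always query $q=0$. Let $\ell$ be the dimension of the vectors, and put $H=\lceil\ln(1/\mu)\rceil$.

For the first class, use the integer instances of Lemma 2.7. For large $N$ we have $\ell\le k$, and we may assume $b\ne0$. Pad the points with zeros to dimension $2k+1$, and set

$$A=H\,(bb^\top\oplus\|b\|^2I).$$

This matrix has $\ell-1$ zero eigenvalues, and the others are equal. It gives $\Delta_A=H\langle a,b\rangle^2$.

For the second class, use Boolean instances and set

$$A=I/\ell+Hbb^\top.$$

All eigenvalues but the first are equal, and $\lambda_1/\lambda_2\le1+H\ell^2\le\log^4(1/\mu)$ for large $N$. It gives $\Delta_A=\|a\|^2/\ell+H\langle a,b\rangle^2$.

In both cases $\Delta_A\le1$ for an orthogonal pair, and $\Delta_A\ge H$ otherwise. So $\rho\ge1/(en)\ge10\mu$ if the group has a vector orthogonal to $b$, and $\rho\le\mu$ if it does not. One kernel update and one query for each group and each $b$ decide the instance in time

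$$N^{3/2+o(1)}+N^{2-\alpha(1-\max\{u,v\})+o(1)}.$$

This forces $\max\{u,v\}\ge1$. ∎

## E Consequences

**Proof of Corollary 1.6.** Apply Theorem 1.4 with $s=1/\mu$ and $\eta\to0$, and part 1 of Theorem 1.5 with $\kappa'\to\kappa$.

For the two examples, $f(\kappa r)=f(r)^a$ with $a=\kappa$ and $a=\sqrt\kappa$ respectively. So the cost is $\sup_{0<t\le1}(t+\mu)/(t^a+\mu)$. The ratio is at most $2\mu^{1/a-1}$, as one sees by treating $t\le\mu^{1/a}$ and $t\ge\mu^{1/a}$ separately. At $t=\mu^{1/a}$ it is at least $\frac12\mu^{1/a-1}$. ∎

**Proof of Theorem 1.7.** Put $x_0=v/(\kappa-1)\le1/\kappa$, and fix $\chi\in(1,\kappa)$. We use Theorem 1.4 with $s=1/\mu$, and change how some of the layers are estimated.

*Layers with $2^{-j}\ge\mu^{x_0}$.* These are unchanged. Here $f(\widehat\kappa z_j)=2^{-j\widehat\kappa}$, so (1) is at most $\widetilde O(\mu^{-\eta-(\widehat\kappa-1)x_0})\le\widetilde O(\mu^{-v-2\eta})$.

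*Layers with $2^{-j}<\mu^{x_0}$.* These are prepared whenever the kernel is set. For each guess $\nu=2^{-J}$, each such layer $j$, and each copy used by Algorithm 2, draw $M2^{J-j}$ uniformly random points. Map them by $A^{1/2}$, and split them into pieces of size $\lceil2^{-\chi j}/\nu\rceil$. On every dyadic interval of every piece, build the structure of Lemma 2.5 with $r=z_j$, repeated $O(\log(1/\mu))$ times. The total time is $\widetilde O(\mu^{-(1-x_0)-o(1)})$, as claimed.

A query runs the recursion of Report on each piece, with the query point $A^{1/2}q$. With high probability, this computes the sample average of $w_j$ exactly. The query is independent of the sample, so the average is unbiased and has variance at most $\nu\,\mathbb E[w_j]/M$. The error analysis of Lemmas 4.4 and 4.5 carries over, with the abort threshold adjusted to the time bound below.

When $\rho\le4\nu$, at most a $\min\{1,4\nu2^{\chi j}\}$ fraction of all points have $\Delta_A\le\chi z_j$. So each piece contains $O(1)$ of them in expectation. The expected time for the layer is therefore

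$$\widetilde O\Big(\mu^{-o(1)}\,\frac{2^{-j}}\nu\,\max\{1,2^{-\chi j}/\nu\}^{\tau-1}\Big).$$

This is largest at the smallest guess. Writing $2^{-j}=\mu^x$, its exponent is

$$E(x)=1-x-(1-\tau)\max\{0,1-\chi x\}.$$

The function $E$ is linear on $[0,1/\chi]$ and decreasing afterwards. So for $x\ge x_0$ we have $E(x)\le\max\{E(x_0),1-1/\chi\}$, and it suffices that this maximum be at most $v$.

At $v=1-1/\kappa$ we have $x_0=1/\kappa$. Both terms are then strictly less than $v$, because $\tau<1$ and $\chi<\kappa$. By continuity, the condition holds on some interval $[v_0,1-1/\kappa]$.

If $\kappa>4$, take $\chi=4$. Then $E(0)=16/25$ and $E(1/4)=3/4$, so $E\le3/4$ everywhere. Taking $\eta\le\delta/2$ finishes the proof. ∎

**Proof of Corollary 1.8.** For the upper bound, store the proxy $P_i$ of $A_i$ together with $x_i$, so that a request is just $(q,r)$. In Lemma 3.3, the variables $GP_i$ move from $b_G(Q)$ into the coefficients of the affine functions. Lemma 5.1 has fewer variables to consider. Lemma 4.4 uses only the inequalities $\Phi_{P_i}(x_i-q)\le\Delta_{A_i}(x_i,q)\le\kappa\Phi_{P_i}(x_i-q)$. The remaining arguments are unchanged.

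For the lower bound, exchange the roles of the two lists in Lemma 6.2. Divide the $N^{1+o(1)}$ pairs $(b,\psi)$ into groups and clusters. A pair in cluster $l$ becomes the point $(0,lR)$, carrying the matrix defined there for $(b,\psi)$. For each $a$ and each $l$, query $(\mathbf 1_{S_a},lR)$.

The distances are the same as before. So every density is at most $2\mu$ if the instance has no orthogonal pair, and some density is at least $10\mu$ if it has one. No kernel updates are used, and the choice of $r$ in part 1 of Theorem 1.5 gives $v\ge\beta$. ∎
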